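\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\up}{\overline X}
\newcommand{\lo}{\underline X}
\newcommand{\CC}{\mathcal C}

\begin{document}

\title{On the Rate of Convergence Guaranteed by Arrivals Alone in Finite Markovian Queues with Batch Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study the Markovian queue of capacity $S$ with single arrivals and batch services, whose intensities depend on time but not on the queue length. How fast must it forget its initial state if nothing is known about the service intensities? We prove that it does so at least as fast as $\exp(-\gamma\int\lambda)$, where $\lambda$ is the arrival intensity and $\gamma>0$ depends only on $S$. As $S\to\infty$, the best such $\gamma$ is asymptotic to $\kappa S^{-3/2}2^{-\delta S}$, where $\kappa=3.36\ldots$ is explicit and $\delta=0.086\ldots$ is the Erd\H{o}s--Tenenbaum--Ford constant. The worst case is approached by serving only full batches, at regular intervals during which $S\ln2$ customers arrive on average.

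\section{Introduction}

Let $X(t)$ be a continuous-time Markov chain on $\{0,1,\dots,S\}$ whose only transition intensities are
\begin{equation}\label{model}
q_{i,i+1}(t)=\lambda(t),\quad i<S,\qquad q_{i,i-k}(t)=b_k(t),\quad 1\le k\le i .
\end{equation}
The functions $\lambda,b_1,\dots,b_S$ are non-negative and locally integrable, and are otherwise arbitrary. Thus $X(t)$ is the length of a queue in which a batch of size $k$ can be served only when $k$ or more customers are present. These are the finite chains of class (iii) in the paper of Zeifman, Satin, Kryukova, Razumchik, Kiseleva and Shilova \cite{Z20}, with state-independent arrivals.

We measure convergence by the ergodicity coefficient of the transition matrix,
$$
\tau(s,t)=\frac12\max_{i,j}\sum_x|p_{ix}(s,t)-p_{jx}(s,t)| .
$$
It is the least number such that $\|\vp^*(t)-\vp^{**}(t)\|\le\tau(s,t)\|\vp^*(s)-\vp^{**}(s)\|$ in the $l_1$-norm for any two probability solutions of the forward Kolmogorov system started at time $s$; see \cite{Sen}.

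When $b_k(t)$ decreases in $k$, good bounds follow from the logarithmic norm \cite{GZ,Z18}. The simplest queue without this property serves only full batches, so that $b_1=\dots=b_{S-1}=0$. For this queue, Section~5 of \cite{Z20} uses differential inequalities to assert decay of order $\exp(-(1-\varepsilon)\int\lambda)$ for every $\varepsilon>0$. That assertion is incorrect, as we explain in Section~3. It has, however, a notable feature: the service intensity does not occur in it. This suggests the question of the present paper. \emph{Do arrivals alone force convergence, whatever the server does, and at what rate?}

Let $\gamma_S$ be the supremum of those $\gamma$ for which there is a constant $C$ with
\begin{equation}\label{univ}
\tau(s,t)\le C\exp\Big(-\gamma\int_s^t\lambda(u)\,du\Big)
\end{equation}
for all $0\le s\le t$ and all intensities \eqref{model}. We show that $\gamma_S>0$ for every $S$, and that
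\begin{equation}\label{main}
\gamma_S\sim g_S:=\kappa\,S^{-3/2}\,2^{-\delta S},\qquad S\to\infty,
\end{equation}
where
$$
\delta=1-\frac{1+\ln\ln2}{\ln2},\qquad
\kappa=\frac1{\sqrt{2\pi}\,(1-\ln2)(2\ln2-1)} .
$$
The number $\delta$ is known from the multiplication table problem \cite{Ford}. Here it arises as a Poisson large deviation exponent.

The cause of slow convergence is easy to describe. Let $\lambda\equiv1$, and let a full batch be served, if present, every $H$ time units, where $S/2<H<S$. An emptied queue nearly always misses the next service and catches the one after it. It therefore remembers a parity. The parity changes when the queue fills within time $H$ or fails to fill within time $2H$, and the sum of these two probabilities is least for $H=S\ln2$. Most of our work goes into proving that no combination of batch sizes and service times does better, even by a constant factor.

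Convergence bounds that hold for every sequence drawn from a set of Markov kernels were studied by Saloff-Coste and Z\'u\~niga \cite{SZ}. Their general criterion \cite[Proposition~2.13]{SZ} needs uniform irreducibility and laziness, and both can fail for \eqref{model}. Oberreiter, Seifert and Barato \cite{OSB} showed that periodic driving of all the rates on a ring can preserve subharmonic oscillations for an arbitrarily long time. The parity above is an oscillation of this kind, and \eqref{main} gives its longest lifetime when only the services are driven. Our way of keeping two paths apart with a martingale is that of Hirscher and Martinsson \cite{HM}. The other general tools, exponential tilting and the local limit theorem, are classical. We know of no earlier valid bound of the form \eqref{univ} for the class \eqref{model}.

Section~2 reduces the problem to deterministic service times. Section~3 treats regular service and the bound of \cite{Z20}. Section~4 shows that every very slow server is nearly regular, and Section~5 derives the sharp bound from this. Section~6 lists what remains open.

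\section{Deterministic service timetables}

A \emph{timetable} on $(0,T)$ is a finite set of distinct non-random epochs, each with a size $m\in\{1,\dots,S\}$. The corresponding queue has capacity $S$ and Poisson arrivals of rate $1$. At a service of size $m$ it jumps from $x$ to $x-m$ if $x\ge m$, and we then call the service \emph{effective}. Otherwise it stays at $x$. Paths are right-continuous. The \emph{overlap} of two initial states $i,j$ is
$$
\sum_x\min\{\PP_i(X(T)=x),\,\PP_j(X(T)=x)\}.
$$
Let $\omega(T)$ be its infimum over all timetables and all $i,j$.

\begin{lemma}\label{red}
For all $S\ge1$ and $T>0$ we have $\omega(T)>0$, and \eqref{univ} holds with $C=e^{\omega(T)}$ and $\gamma=\omega(T)/T$.
\end{lemma}

\begin{proof}
Consider the two paths from $i$ and $j$ that receive no arrivals. Together they make at most $2S$ jumps. So on some open interval of length $T/(2S+1)$ they are constant, with values $x\le y$. No service of size at most $y$ lies in this interval. If the lower path receives $y-x$ arrivals there and none elsewhere, it joins the upper one. Hence $\omega(T)\ge e^{-T}\min\{1,(T/(2S+1))^S\}/S!$.

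Realize \eqref{model} by independent Poisson processes with intensities $\lambda,b_1,\dots,b_S$, and suppose that $\int_s^t\lambda=T$. Condition on the service processes and use $\int\lambda$ as the clock. This gives a timetable, except that epochs may coincide or lie at the endpoints. Such cases are limits of timetables, because the transition matrix is continuous in the gaps between services. The ergodicity coefficient is convex and continuous, so $\tau(s,t)\le1-\omega(T)$. Since it is also submultiplicative, \eqref{univ} follows.
\end{proof}

The following notation is used throughout:
$$
\ell=\ln2,\quad H=\ell S,\quad \rho=\frac1{2\ell}=0.7213\ldots,\quad c=\ell-1-\ln\ell=\delta\ell=0.0596\ldots,
$$
$$
\mu_S=\frac{e^{-cS}}{\sqrt{2\pi S}},\qquad
\varepsilon_S=\Big(\frac1{1-\ell}+\frac1{2\ell-1}\Big)\mu_S=Hg_S .
$$
Note that $2\rho H=S$. We write $N(W)$ for the number of arrivals in an interval $W$, and $N(t)=N((0,t])$.

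\section{Lower bound using the regular timetable}

\begin{theorem}\label{slow}
For all large $S$ there is a positive trigonometric polynomial $b_S(t)$ of period $H$ with the following property. The chain \eqref{model} with $\lambda\equiv1$ and $b_1=\dots=b_{S-1}=0$ satisfies
$$
\tau(0,nH)\ge e^{-\gamma_S^+nH},\qquad n=1,2,\dots,
$$
where $\gamma_S^+\sim g_S$ as $S\to\infty$.
\end{theorem}

\begin{proof}
Put $u=\PP(N(H)\ge S)$ and $v=\PP(N(2H)<S)$. By Stirling's formula,
$$
\PP(N(H)=S)=\PP(N(2H)=S)=2^{-S}H^S/S!\sim\mu_S .
$$
In the two tails, the ratios of consecutive terms tend to $\ell$ and $\rho$ respectively and are bounded by these limits. Hence $u\sim\mu_S/(1-\ell)$, $v\sim\mu_S/(2\ell-1)$ and $u+v\sim\varepsilon_S$.

First let services of size $S$ occur at $H,2H,\dots$, and let $\nu H$ be the first effective one. Then $\PP_0(\nu=1)=u$ and $\PP_0(\nu>2)=v$. Termwise comparison gives
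$$
\PP_0(\nu>n)=\PP(N(nH)<S)\le(n2^{1-n})^Sv,\qquad n\ge3.
$$
For $z=1+a(u+v)$ we obtain, uniformly in $0\le a\le2$,
\begin{align*}
\EE_0(-z)^\nu&=-uz+(1-u-v)z^2-vz^3+o(v)\\
&=1+2(a-1)(u+v)+o(u+v).
\end{align*}
So $\EE_0(-z)^\nu=1$ for some $z$ with $z-1\sim\varepsilon_S$. Let $M$ be the transition matrix over $(0,H]$ and put $\varphi(i)=\EE_i(-z)^\nu$. Since $\varphi(0)=1$, conditioning on the first period gives $\varphi=-zM\varphi$. Thus $-1/z$ is an eigenvalue of $M$.

Now take the service intensity equal to $r^2$ on $(H-1/r,H)$ and to zero elsewhere in the period. As $r\to\infty$, the transition matrix over one period tends to $M$. This matrix depends continuously on the intensity in $L^1$, so we may also replace the intensity by a Fej\'er mean. We obtain a positive trigonometric polynomial whose matrix has an eigenvalue $\zeta\ne1$ with $|\zeta|\ge z^{-1-1/S}$. The corresponding right eigenvector is not constant, and a stochastic matrix multiplies the diameter of the set of coordinates by at most its ergodicity coefficient. Hence $\tau(0,nH)\ge|\zeta|^n$. Take $\gamma_S^+=(1+1/S)H^{-1}\ln z$.
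\end{proof}

\noindent{\bf Example 1.} Example~2 of \cite{Z20} has capacity $S=40$. For this capacity $u\approx0.017$, $v\approx0.013$ and $z\approx1.03$. So a periodic service intensity can make the rate of convergence as small as about $1.1\cdot10^{-3}\lambda$. For comparison, $g_{40}\approx1.2\cdot10^{-3}$.

\medskip

\noindent{\bf Example 2.} Let $\lambda\equiv1$, and let only full batches be served, with constant intensity $b>0$. The eigenvalues of the intensity matrix solve $(1+x)^S(1+x/b)=1$. For $b=1$ the rate of convergence is $1-\cos(2\pi/(S+1))$. For $S\ge4$ this contradicts the rate $1-\varepsilon$ asserted in \cite{Z20}. The argument there (Theorem~6 of the arXiv version, also used in \cite{ZSS}) changes the norm whenever a coordinate of the solution changes sign. The constant comparing the norms is counted once, although it is incurred at every change.

Constant $b$ never gives a rate below $S^{-2}$ when $S\ge2$. Indeed, suppose that $x=-\gamma+i\beta$ is a root with $0<\gamma<S^{-2}$ and $\beta\ge0$. Clearly $\beta\neq0$. Comparing arguments gives $\arg(1+x)>\pi/S$, so $\beta>2/S$. Then $|1+x|^2>1+2S^{-2}$, while $|1+x/b|^{-2}\le1+\gamma^2/\beta^2<1+S^{-2}$, which is impossible. Thus the exponentially small rate in Theorem~\ref{slow} is an effect of time dependence.

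\section{The structure of slow timetables}

In this section and the next, put
$$
T=S^2,\qquad R=\ln^2S,\qquad \eta=e^{-S/25}.
$$
Fix a timetable on $(0,T)$ and two states $i,j$ with overlap $\omega\le Tg_S$. We assume that $S$ is large. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in these choices.

\subsection{Admissible arrival configurations}

Choose a set $E$ with $\PP_i(X(T)\notin E)+\PP_j(X(T)\in E)=\omega$, and put
$$
f_1(t,x)=\PP(X(T)\notin E\mid X(t)=x),\qquad f_2=1-f_1.
$$
A \emph{configuration} is a finite set of arrival epochs that avoids the service epochs. It determines a path $X_1$ from $i$ and a path $X_2$ from $j$. For a Poisson configuration $\Pi$, the processes $f_a(t,X_a(t))$, $a=1,2$, are martingales whose means sum to $\omega$. They do not jump at service epochs.

Call a configuration \emph{admissible} if both processes stay below $1/2$, and \emph{good} if both stay below $\eta$. By Doob's inequality, $\Pi$ fails to be admissible with probability at most $2\omega$, and fails to be good with probability at most $\omega/\eta=o(1)$. We also use admissibility up to a given time. Two facts will be needed.

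\begin{itemize}
\item[(F1)] The path $X_1$ of one admissible configuration never meets the path $X_2$ of another, or of the same one. This holds because $f_1+f_2=1$.
\item[(F2)] Delete from a good configuration all points of an interval of length at most $S/50$. Then $f_a\le e^{-S/50}$ along the new path $X_a$ until the end of that interval. This follows from the martingale property, since such an interval is empty with probability at least $e^{-S/50}$.
\end{itemize}

Put
$$
\alpha(L)=\max\{0,\ S+\tfrac34(L-2H),\ S+0.99(L-2H)\}.
$$

\begin{lemma}\label{typ}
With probability $1-o(1)$, the configuration $\Pi$ is good and the following hold for every interval $W\subset(0,T]$.
\begin{itemize}
\item[(a)] $0.999|W|-R\le N(W)\le R(|W|+2)$.
\item[(b)] If $|W|\le200S$, one can delete points in $W$ one by one, passing only through admissible configurations, until at most $\alpha(|W|)+4R$ remain in $W$.
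\item[(c)] If $|W|\le H$, one can add points in $W$ so as to obtain an admissible configuration with at least $2\rho|W|-2R$ points in $W$.
\end{itemize}
\end{lemma}

\begin{proof}
There are $O(S^4)$ intervals with integer endpoints. By Chernoff's inequality, with probability $1-o(1)$ each of them has $N(W)\ge0.999|W|-R/2$, and each unit one has at most $R$ points. This gives (a).

Let $I(L,n)=n\ln(n/L)-n+L$. This function is convex in $(L,n)$ and is at most $(L-n)^2/L$. We have $\PP(N(L)=n)\ge e^{-I(L,n)}/(e\sqrt{n+1})$, and the tail starting at $n$ and pointing away from $L$ has probability at most $e^{-I(L,n)}$.

The graph of $\alpha$ on $[0,200S]$ is a broken line with vertices
$$
(0,0),\quad(2H-4S/3,\,0),\quad(2H,S),\quad(200S,\alpha(200S)).
$$
At these points $I$ is at most $0$, $0.053S$, $cS$ and $0.03S$. So $I(L,\alpha(L))\le cS$ on the whole graph. Also $I(L,2\rho L)=cSL/H$. Since $I(L,L)=0$, convexity in $n$ gives
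\begin{equation}\label{slack}
I(L,n)\le cS-cR/200
\end{equation}
when $\alpha(L)+R\le n\le L\le200S$, and also when $L\le n\le2\rho L-R$ and $L\le H$.

Let $W$ have integer endpoints and length $L\le200S$. Order its points uniformly at random, and let $\Pi_n$ be obtained from $\Pi$ by keeping only the first $n$ of them. The law of $\Pi_n$ has density at most $\PP(N(L)\ge n)/\PP(N(L)=n)$ with respect to the law of $\Pi$. For $\alpha(L)+R\le n\le RT$ this ratio is at most $e\sqrt{n+1}\,e^{cS-cR/200}$. Here we use \eqref{slack} if $n\le L$ and the tail bound if $n>L$. Therefore $\Pi_n$ fails to be admissible with probability at most $S^{O(1)}e^{-cR/200}$.

If $L\le H$, add independent uniform points until $W$ contains at least $n=\lfloor2\rho L-R\rfloor$ points; nothing is needed if $n\le0$. The density is now at most $\PP(N(L)\le n)/\PP(N(L)=n)$, and the same estimate results.

The factor $e^{-cR/200}$ decays faster than any power of $S$, so a union bound covers all these $W$ and $n$. For a general $W$, use its largest subinterval with integer endpoints. This omits length at most $2$ and at most $2R$ points.
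\end{proof}

\subsection{Swaps and phases}

Fix a configuration $\Pi$ with the properties of Lemma~\ref{typ}. Its two paths never meet. Their order can change only at a service that is effective for the upper path and not for the lower one. Call a service at which the order changes a \emph{swap}. The lower path is never full, so it loses no arrivals.

\begin{lemma}\label{del}
Suppose that $(s,t)$ contains no swap, and let $\up$ and $\lo$ be the upper and lower paths on $[s,t)$. Let $\Pi=\Pi^0\supset\dots\supset\Pi^r$ be obtained by deleting one point at a time, and suppose that all are admissible before time $t$. Let $Y^0=\up,Y^1,\dots,Y^r$ be the corresponding paths with a common initial state. If these paths have the same effective services in $(0,s]$, then they have the same effective services in $(0,t)$, and $Y^r>\lo$ on $[s,t)$.
\end{lemma}

\begin{proof}
While the effective services agree, $0\le Y^h-Y^{h+1}\le1$ for all $h$. The values of the paths then fill an interval of integers with top $\up$. By (F1) this interval does not contain $\lo$, so it lies above $\lo$.

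Consider the first service in $(s,t)$, of size $m$ say, that is effective for some of the paths but not for all. The interval then contains $m$. After the service the values therefore cover all integers from $0$ to $\up$. As the service is not a swap, one of them equals $\lo$. This contradicts (F1).
\end{proof}

Let $s_1<\dots<s_{n+1}$ be the swaps. For $1\le k\le n$, \emph{phase $k$} is the interval $(s_k,s_{k+1})$. We use the following notation for it.
\begin{itemize}
\item Its length is $h_k$, and its upper and lower paths are $\up_k$ and $\lo_k$. Thus $\up_{k+1}$ continues $\lo_k$.
\item The lower path starts at $z_k=\lo_k(s_k)$.
\item $\CC_k$ is the set of services inside the phase that are effective for $\up_k$, and $K_k$ is the sum of their sizes.
\end{itemize}
Inside the phase, only services of $\CC_k$ can affect a path that lies at or below $\up_k$. The number
$$
D_k=|h_k-H|+z_k+K_k
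$$
measures how far the phase is from one period of the regular timetable.

\begin{lemma}\label{reg}
Let $R^3\le\Delta\le S^{1/3}$. The number of indices $k$ with $D_k\le\Delta$ is $T/H+O(SR^2/\Delta)$. They form $O(SR^2/\Delta)$ runs of consecutive integers.
\end{lemma}

\begin{proof}
\emph{Step 1: every interval without a swap is shorter than $150S$.} Suppose that an open interval $W$ of length $150S$ has no swap. Let $K$ be the total size of the services in $W$ that are effective for the upper path. Apply (b) and Lemma~\ref{del}, and compare the paths at the end of $W$. This gives
$$
S+\alpha(150S)+4R-K>N(W)-K .
$$
Since $\alpha(150S)<148.2S$, this contradicts (a).

\emph{Step 2: speeding up the lower path.} Let $\sigma_k$ be the epoch of the $K_k$-th arrival in phase $k$. Put $\sigma_k=s_k$ if $K_k=0$, and $\sigma_k=s_{k+1}$ if the phase has fewer than $K_k$ arrivals. Define
$$
W_k=(\sigma_k,s_{k+1}),\qquad w_k=|W_k|,\qquad y_k=\lo_k(s_{k+1})-N(W_k).
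$$
By (a),
\begin{equation}\label{skip}
0.999(h_k-w_k)\le K_k+R .
\end{equation}
If $w_k>0$, then $\lo_k(\sigma_k)$ is at least $z_k$ plus the total size of the remaining services of $\CC_k$. Hence $y_k\ge z_k$ in this case. Moreover, however we alter the arrivals in $W_k$, exactly these remaining services are effective for the altered lower path while it stays below $\up_k$. In all cases $0\le y_k\le S$.

Apply (c) to the initial part of $W_k$ of length $\min(w_k,H)$, and let $Z_k$ be the altered lower path. While $Z_k<\up_k$, their difference changes in $W_k$ only at arrivals, and by at most one. By (F1), $Z_k$ stays below $\up_k$, and so it loses no arrivals. Thus
$$
2\rho H=S>Z_k(s_{k+1}-)\ge y_k+2\rho\min(w_k,H)+0.999(w_k-H)^+-3R .
$$
It follows that
\begin{equation}\label{fast}
w_k\le H+O(R),\qquad y_k+2\rho w_k-O(R)\le Z_k(s_{k+1}-)<S .
\end{equation}

\emph{Step 3: slowing down the other path.} Let $k<n$. Apply (b) to $W=(\sigma_k,s_{k+2})$, whose length $w_k+h_{k+1}$ is below $200S$. By Step~2, all the resulting versions of $\lo_k$ have the same effective services up to and including time $s_{k+1}$. So Lemma~\ref{del} applies to phase $k+1$. The last version $Y$ is subject there to exactly the services of $\CC_{k+1}$, and it stays above $\lo_{k+1}$.

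The path $Y$ also stays above $Z_{k+1}$. Indeed, $Z_{k+1}=\lo_{k+1}$ until $\sigma_{k+1}$. Afterwards $Y$ and $Z_{k+1}$ have the same effective services, and they cannot meet by (F1). Comparing them at time $s_{k+2}-$ gives
\begin{equation}\label{cmp}
y_k+\alpha(w_k+h_{k+1})-K_{k+1}\ge y_{k+1}+2\rho w_{k+1}-O(R).
\end{equation}
Put $Q_k=w_k+w_{k+1}\le2H+O(R)$ and $G_k=\min(Q_k,|2H-Q_k|)$. We have $\frac34-\rho>0.02$. So the definition of $\alpha$ and \eqref{skip} give
\begin{align*}
\alpha(w_k+h_{k+1})&\le\alpha(Q_k)+0.99(h_{k+1}-w_{k+1})\\
&\le\rho Q_k-0.02G_k+0.995K_{k+1}+O(R).
\end{align*}
Let $\Phi_k=y_k+\rho(w_k-2R)^+$, so that $0\le\Phi_k\le2S$. Then \eqref{cmp} yields
\begin{equation}\label{pot}
\Phi_k-\Phi_{k+1}\ge0.005(G_k+K_{k+1})-O(R).
\end{equation}

\emph{Step 4: counting the phases.} Suppose that the interval $W$ of Step~3 has length at most $S/50$. Delete all its points, from the last to the first. By (F2), Lemma~\ref{del} again applies, and now it gives $y_k>y_{k+1}+N(W_{k+1})$. By (a), $N(W_{k+1})\ge\rho(w_{k+1}-2R)^+$. Hence $\Phi_k-\Phi_{k+1}\ge1$ for such $k$.

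The intervals $W$ cover each point at most twice, so at most $100S$ of them are longer than $S/50$. For these, \eqref{pot} gives $\Phi_k-\Phi_{k+1}\ge-O(R)$. Therefore $n=O(SR)$. Now sum \eqref{pot} over all $k<n$, and note that $K_1=O(SR)$ by Step~1 and (a). Together with \eqref{skip} this gives
\begin{equation}\label{sum}
\sum_{k<n}G_k+\sum_{k\le n}K_k+\sum_{k\le n}(h_k-w_k)=O(SR^2).
\end{equation}

\emph{Step 5: conclusion.} Let $\mathcal M=\{k<n:Q_k\ge H/2\}$. For $k\notin\mathcal M$ we have $Q_k=G_k$, and for $k\in\mathcal M$ we have $|2H-Q_k|\le3G_k$. By Step~1 and \eqref{sum},
$$
T=\tfrac12\sum_{k<n}Q_k+O(SR^2)=H|\mathcal M|+O(SR^2).
$$
By \eqref{fast},
$$
|w_k-H|+|w_{k+1}-H|\le|2H-Q_k|+O(R),\qquad z_k\le2\rho(H-w_k)+O(R),
$$
the second bound being trivial when $w_k=0$. Hence $\sum_{k\in\mathcal M}(D_k+D_{k+1})=O(SR^2)$. So only $O(SR^2/\Delta)$ indices $k\in\mathcal M$ have $\max(D_k,D_{k+1})>\Delta$. Conversely, if $k<n$ and $D_k\le\Delta$, then $k\in\mathcal M$ by \eqref{skip}. Both assertions follow.
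\end{proof}

\section{Upper bound using early and late paths}

\begin{theorem}\label{fastthm}
For every $S\ge1$ there are numbers $C_S$ and $\gamma_S^->0$ such that every chain \eqref{model} satisfies
$$
\tau(s,t)\le C_S\exp\Big(-\gamma_S^-\int_s^t\lambda(u)\,du\Big),\qquad0\le s\le t .
$$
As $S\to\infty$, $C_S\to1$ and $\gamma_S^-\sim g_S$.
\end{theorem}

We keep the setting of Section~4. We shall show that the phases contribute on average at least $(1-o(1))\varepsilon_S$ each to the overlap. The first lemma allows these contributions to be added.

Call a service \emph{large} if its size exceeds $S/2$. Let $Y$ be the queue started from state $z$ at time $s$ with fresh Poisson arrivals; we call it a \emph{test path}. Put
$$
\Lambda_a(s,z)=\sup_\vartheta\EE\big(f_a(\vartheta,Y(\vartheta))-\eta\big)^+ .
$$
The supremum is over stopping times $\vartheta\in[s,T]$ that do not exceed the first large service after $s$ effective for $Y$.

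\begin{lemma}\label{add}
Some configuration with the properties of Lemma~\ref{typ} satisfies
$$
\sum_{a=1,2}\ \sum_s\Lambda_a(s,X_a(s))\le(1+o(1))\,\omega,
$$
where $s$ runs over the large services effective for $X_a$.
\end{lemma}

\begin{proof}
Along any path write $F(t)$ for the value of $f_a$, and let $\zeta$ be the first time that $F\ge\eta$. For a test path, optional stopping gives
$$
\EE(F(\vartheta)-\eta)^+\le\EE[F(\vartheta);\zeta\le\vartheta]=\EE[F(\zeta);\zeta\le\vartheta].
$$
Let $t_1<t_2<\dots$ be the large services effective for $X_a$, with $t_r=\infty$ after the last one. By the strong Markov property,
$$
\EE[\Lambda_a(t_r,X_a(t_r));\,t_r<\zeta]\le\EE[F(\zeta);\,t_r<\zeta\le\min(t_{r+1},T)].
$$
The right-hand sides, summed over $r$ and $a$, give at most $\omega$. The event of Lemma~\ref{typ} has probability $1-o(1)$, and on it $\zeta=\infty$ for both paths. Choose an outcome in this event at which the double sum does not exceed its conditional mean.
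\end{proof}

Fix this configuration, so that its paths and phases are no longer random. Put $\Delta=S^{1/3}$ and call phase $k$ \emph{regular} if $D_k\le\Delta$.

\subsection{Probabilities of being early and late}

Let phase $k$ be regular. Let $V_k$ be an auxiliary queue of unlimited capacity, started from $z_k$ at time $s_k$ with fresh arrivals, which ignores all services except those of $\CC_k,\CC_{k+1},\dots$. Let $J_k\le K_k$ be the number of customers that $\CC_k$ removes from it. Let $\xi_k$ be the time it waits for its $K_k$-th arrival. After that arrival all remaining services of $\CC_k$ are effective, so $J_k$ is determined by the first $K_k$ arrival epochs.

Write $\EE^u$ for expectation when the fresh arrivals have rate $u$. For $u\in\{\rho,2\rho\}$ put
$$
A_k(u)=u^{z_k}e^{(u-1)(h_k-H)}\,\EE^u[u^{-J_k};\,\xi_k\le S^{0.4}],\qquad
M_k=\rho^{-K_k}e^{(\rho-1)(h_k-H)} .
$$
The event $\xi_k\le S^{0.4}$ has probability $1-o(1)$ for each fixed rate. So the logarithms of these numbers are $O(D_k+1)$. Finally, let $\theta=2(1-\rho)\in(0,1)$. Direct calculation gives
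\begin{equation}\label{ids}
\begin{gathered}
(2\rho)^\theta\rho^{1-\theta}=e^c,\qquad\theta(2\rho-1)=2(1-\theta)(1-\rho),\\
\frac{\mu_S}{1-\ell}=\theta\varepsilon_S,\qquad\frac{\mu_S}{2\ell-1}=(1-\theta)\varepsilon_S .
\end{gathered}
\end{equation}

\begin{lemma}\label{loc}
Let phase $k$ be regular. Uniformly in integers $|d|\le S^{0.4}$,
\begin{equation}\label{early}
\PP(V_k(s_{k+1}-)=S-d)\ge(1-o(1))\,\mu_SA_k(2\rho)\,(2\rho)^d .
\end{equation}
If phase $k+1$ is also regular, then
\begin{equation}\label{late}
\PP(V_k(s_{k+2}-)=S-d,\ \mathcal L_k)\ge(1-o(1))\,\mu_SA_k(\rho)M_{k+1}\,\rho^d ,
\end{equation}
where $\mathcal L_k$ is the event that $|V_k(s_k+t)-\rho t|\le S^{2/3}$ for $0\le t<h_k+h_{k+1}$. Moreover, for every regular phase,
\begin{equation}\label{hold}
A_k(2\rho)^\theta\,\big(A_k(\rho)M_k\big)^{1-\theta}\ge1-o(1).
\end{equation}
\end{lemma}

\begin{proof}
On an interval of length $L$ with $N$ arrivals, the density of the rate $1$ law with respect to the rate $u$ law is $u^{-N}e^{(u-1)L}$. For \eqref{early} take
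$$
u=2\rho,\qquad L=h_k,\qquad N=S-d-z_k+J_k .
$$
For \eqref{late} take
$$
u=\rho,\qquad L=h_k+h_{k+1},\qquad N=S-d-z_k+J_k+K_{k+1}.
$$
Under the rate $u$ law, condition on the first $K_k$ arrival epochs, with $\xi_k\le S^{0.4}$. The number of later arrivals is Poisson with mean $S+O(S^{0.4})$, and it has to take a prescribed value $S+O(S^{0.4})$. This has probability $(1+o(1))(2\pi S)^{-1/2}$.

Given that value, the later arrivals are independent and uniform. So with probability $1-o(1)$ the counting function stays within $S^{2/3}/2$ of $ut$. In the second case this implies $\mathcal L_k$, and it makes all services of $\CC_{k+1}$ effective. Both estimates now follow from
$$
(2\rho)^{-S}e^{(2\rho-1)H}=\rho^{-S}e^{2(\rho-1)H}=e^{-cS}.
$$

To prove \eqref{hold}, put $\beta=(1-\theta)(1-\rho)$. By \eqref{ids}, the factors containing $h_k$ cancel, and those containing $z_k$ give $e^{cz_k}\ge1$. Changing the measure at time $\xi_k$ gives
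$$
\EE^u[u^{-J_k};\xi_k\le S^{0.4}]=\EE^1[u^{K_k-J_k}e^{-(u-1)\xi_k};\xi_k\le S^{0.4}].
$$
By H\"older's inequality, the weighted geometric mean of the two expectations is at least
$$
\EE^1[e^{c(K_k-J_k)-\beta\xi_k};\xi_k\le S^{0.4}]\ge(1-o(1))e^{-\beta K_k}.
$$
The last step uses $J_k\le K_k$, Jensen's inequality and $\EE^1[\xi_k\mid\xi_k\le S^{0.4}]\le K_k$. The remaining factor is $\rho^{-(1-\theta)K_k}$. It is at least $e^{\beta K_k}$, because $-\ln\rho\ge1-\rho$.
\end{proof}

Inequality \eqref{hold} is the reason why services of small size cannot improve the constant $\kappa$.

\subsection{The contribution of one phase}

Suppose that phases $k-1$ and $k$ are regular. Let $f^{(k)}$ be whichever of $f_1,f_2$ belongs to the path $\lo_k$. Then $f^{(k)}+f^{(k+1)}=1$. By (a),
\begin{equation}\label{high}
\up_k(s_k+t)\ge\min\{S,\,0.999(H+t)\}-O(\Delta),\qquad0\le t<h_k .
\end{equation}
Indeed, after $s_{k-1}$ this path loses no arrival until it is full, and from then on it stays at or above $S-K_k$ in phase $k$. The swap at $s_k$ is not effective for it, so that swap has size above $0.69S$. It is therefore a large service effective for $\lo_k$. Denote the corresponding term in Lemma~\ref{add} by $\Lambda^{(k)}$.

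Define the \emph{barrier} $B_k$ as the path $\up_k$ with the arrivals in the last $S/50$ time units of phase $k$ deleted. When this period begins, $\up_k\ge S-O(\Delta)$. So $B_k$ also satisfies \eqref{high}, and inside the phase exactly the services of $\CC_k$ are effective for it. By (F2), $f^{(k)}\ge1-e^{-S/50}$ along $B_k$.

Drive the test path $Y_k$ from $(s_k,z_k)$ by the same arrivals as $V_k$. In phase $k$ it equals $V_k$ while it is below $B_k$. It cannot pass $B_k$ without meeting it, since the services of $\CC_k$ have size at most $\Delta$ and $B_k>0.69S$. Stop $Y_k$ by the first of these rules that applies:
\begin{enumerate}
\item when it meets $B_k$ inside phase $k$;
\item at time $s_{k+1}$, if $Y_k(s_{k+1}-)>0.9S$;
\item at its first large effective service or at $s_{k+2}$, whichever is earlier (here $s_{n+2}=T$).
\end{enumerate}
This stopping time is allowed in the definition of $\Lambda^{(k)}$. Call the value of $(f^{(k)}-\eta)^+$ at this time the \emph{reward}. Let $\Lambda'_k$ be the expected reward obtained under rules 1 and 2, and $\Lambda''_k$ that obtained under rule 3. Then
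\begin{equation}\label{split}
\Lambda'_k+\Lambda''_k\le\Lambda^{(k)} .
\end{equation}

\begin{lemma}\label{pair}
Put $\psi_k=(1-\theta)\ln A_k(\rho)$. If phases $k-1$, $k$ and $k+1$ are regular, then
$$
\Lambda''_k+\Lambda'_{k+1}\ge(1-o(1))\,\varepsilon_S\,e^{\psi_k-\psi_{k+1}} .
$$
\end{lemma}

\begin{proof}
Let $m=B_{k+1}(s_{k+2}-)\le S$ and $\varphi(x)=f^{(k+1)}(s_{k+2}-,x)$. Let $x=S-d$ with $|d|\le S^{0.4}$.

Suppose first that $V_{k+1}(s_{k+2}-)=x$. If $x\ge m$, then $Y_{k+1}$ has met its barrier and its reward is $1-o(1)$. If $x<m$, then rule 1 or rule 2 applies, and the reward is at least $(1-o(1))(\varphi(x)-\eta)^+$.

Suppose next that $V_k(s_{k+2}-)=x<m$ and that $\mathcal L_k$ occurs. We check that $Y_k=V_k$ before $s_{k+2}$.
\begin{itemize}
\item Up to time $s_{k+1}$ we have $V_k\le S/2+o(S)$. This is below $B_k$, below $0.9S$, and below the size of the swap at $s_{k+1}$.
\item For $0\le t\le h_{k+1}-S/50$ we have $V_k(s_{k+1}+t)=\rho(H+t)+o(S)$. This is at most $S-\rho S/50+o(S)$, and it is below $B_{k+1}$ by \eqref{high}.
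\item In the rest of the phase, $V_k$ and $B_{k+1}$ have the same effective services, and $B_{k+1}$ has no arrivals. So $B_{k+1}-V_k$ does not increase. It ends at $m-x>0$, and hence is positive throughout.
\end{itemize}
Thus $Y_k$ is never full, and only services of $\CC_k\cup\CC_{k+1}$ affect it. It stops at $s_{k+2}$ by rule 3, with reward $(1-\varphi(x)-\eta)^+$.

For each $x<m$ the two rewards sum to at least $1-o(1)$. Put $A=A_{k+1}(2\rho)$ and $A'=A_k(\rho)M_{k+1}$. Since $m\le S$, estimates \eqref{early} and \eqref{late} show that $\Lambda''_k+\Lambda'_{k+1}$ is at least
$$
(1-o(1))\,\mu_S\Big(\sum_{-S^{0.4}\le d\le0}A(2\rho)^d+\sum_{1\le d\le S^{0.4}}\min\{A(2\rho)^d,A'\rho^d\}\Big).
$$
Let $d_*=\max\{0,\lfloor\log_2(A'/A)\rfloor\}$, so that $d_*=O(\Delta)$. The summands equal $A(2\rho)^d$ for $d\le d_*$ and $A'\rho^d$ for $d>d_*$. Sum the two geometric series and use \eqref{ids}. Up to a factor $1-o(1)$ we obtain
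$$
\varepsilon_S\big(\theta A(2\rho)^{d_*}+(1-\theta)A'\rho^{d_*}\big)\ge\varepsilon_S\,A^\theta(A')^{1-\theta}e^{cd_*},
$$
by the inequality between the arithmetic and geometric means. It remains to use $d_*\ge0$ and \eqref{hold} for phase $k+1$.
\end{proof}

\subsection{Summation over the phases}

\begin{proof}[Proof of Theorem~\ref{fastthm}]
Let $\mathcal I$ be the set of $k$ such that phases $k-1$, $k$ and $k+1$ are regular. By Lemma~\ref{reg}, $|\mathcal I|=(1+o(1))T/H$, and $\mathcal I$ consists of $O(S^{2/3}R^2)$ runs. Lemmas~\ref{add} and~\ref{pair}, together with \eqref{split}, give
$$
\omega\ge(1-o(1))\,\varepsilon_S\sum_{k\in\mathcal I}e^{\psi_k-\psi_{k+1}} .
$$
Let $\tilde\psi_k$ be the point of $[-R^4,R^4]$ nearest to $\psi_k$. Recall that $\psi_k=O(D_k+1)$. Lemma~\ref{reg}, used with the thresholds $S^{1/3}$ and $R^3$, shows that all but $O(S/R)$ indices $k\in\mathcal I$ have $\tilde\psi_k=\psi_k$ and $\tilde\psi_{k+1}=\psi_{k+1}$. For these indices
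$$
e^{\psi_k-\psi_{k+1}}\ge1+\tilde\psi_k-\tilde\psi_{k+1}.
$$
For the others, $e^{\psi_k-\psi_{k+1}}\ge(\psi_k-\psi_{k+1})^+\ge\tilde\psi_k-\tilde\psi_{k+1}$. The differences telescope along each run, and their total is $O(S^{2/3}R^6)=o(S)$. Since $T/H=S/\ell$, we conclude that
$$
\omega\ge(1-o(1))\,\varepsilon_ST/H=(1-o(1))\,Tg_S .
$$
This was proved assuming $\omega\le Tg_S$, and it is trivial otherwise. So $\omega(T)\ge(1-o(1))Tg_S$.

Apply Lemma~\ref{red} with $T=S^2$, and take $\gamma_S^-=\omega(T)/T$ and $C_S=e^{\omega(T)}$. Theorem~\ref{slow} forces $\gamma_S^-\le\gamma_S^+$ for large $S$. Hence $\gamma_S^-\sim g_S$ and $C_S\to1$.
\end{proof}

Theorems~\ref{slow} and~\ref{fastthm} give $\gamma_S^-\le\gamma_S\le\gamma_S^+$ for large $S$, and so they answer the question of the introduction.

\begin{corollary}
Every chain \eqref{model} with $\int_0^\infty\lambda(t)\,dt=\infty$ is weakly ergodic. The best rate in \eqref{univ} is positive for every $S$ and satisfies $\gamma_S\sim\kappa S^{-3/2}2^{-\delta S}$ as $S\to\infty$. The same asymptotic formula holds if \eqref{univ} is required only for queues with $\lambda\equiv1$ that serve only full batches, with a periodic analytic intensity.
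\end{corollary}

\section{Conclusion}

For the queues \eqref{model}, a convergence bound that ignores the server does exist, and we have found its best rate asymptotically. The queue that serves only full batches, proposed as an example in \cite{Z20}, turns out to be asymptotically the worst in the whole class. The error terms in the proof of Theorem~\ref{fastthm} become small only for very large $S$, so that proof gives no practical constants for moderate capacities. We have not determined $\gamma_S$ exactly for fixed $S$, and we do not know whether a regular timetable is exactly extremal. It would also be of interest to find the best rate under a constraint $b_k(t)\le L\lambda(t)$ with $L$ fixed, which the construction in Theorem~\ref{slow} does not respect.

\end{document}
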